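# Dynamic Data Pricing along a Resale Chain: A Julia Set Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what happens to the mean field Stackelberg data market of Bo, Yang and Wang when the product passes through $N$ identical resellers before reaching the buyer. The leaders commit to unconstrained open-loop prices, and the sellers use their mean field strategies. Up to an explicit demand term, the equilibrium quality is the uniform average of $2^{N+1}$ one-broker markets with complex manufacturing costs. These markets are indexed by iterated preimages under $z\mapsto z^2+2\kappa/\nu^2$, where $\kappa>0$ is the manufacturing cost parameter and $\nu$ is the quality-quantity coefficient. As $N\to\infty$, the buyer's influence vanishes doubly exponentially, and the equilibrium converges to an average over the harmonic measure of the Julia set. In the long-horizon limit, the response of the infinite chain to a quality shock changes sign infinitely often, as does that of every sufficiently long finite chain. No finite-dimensional time-invariant linear system reproduces the response of the infinite chain, and the least dimension achieving accuracy $\varepsilon$ has order $\log(1/\varepsilon)$.

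**Keywords:** Stackelberg game, mean field game, data market, resale chain, Julia set.

## 1 Introduction

Data can be copied cheaply, and a data product is often repackaged several times before it is used. Each intermediary sets its own price, so the incentive to supply good data reaches the original sellers through a chain of strategic decisions. The length of this chain should affect both the level of data quality and its recovery from shocks.

Bo, Yang and Wang (2025), henceforth BYW, propose a dynamic model with one buyer, one broker and many sellers. Prices act on the sellers only through their objectives, and each leader pays a quadratic cost on its own price. Under concavity and determinant conditions, BYW construct an approximate Stackelberg equilibrium from asymmetric Riccati equations of sizes $2\times2$ and $4\times4$.

Longer hierarchies are better understood in static settings. The accumulation of markups goes back to Spengler (1950), and is studied on networks by Hinnosaar (2019) and Jiang et al. (2020). Badev et al. (2026) obtain convergence rates for sequential quantity competition as the number of firms grows. Ma et al. (2026) study profit reallocation in chains of data trades.

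In continuous time, Yong (2002) solves the two-level stochastic linear-quadratic game through forward-backward stochastic differential equations (FBSDEs). Pan and Yong (1991), Li et al. (2021) and Kang and Shi (2022) treat more levels, with the depth fixed. Even for two levels, the general open-loop Riccati equation is known to be solvable only in special cases; see the discussion in Lü et al. (2026). Its size also doubles with each level. With $N$ resellers, the method of BYW would lead to a Riccati equation with $2^{N+2}$ rows, from which the effect of depth is hard to read.

Here we insert $N$ identical resellers into the BYW market and solve it for every $N$. One more reseller transforms a suitably normalized inverse supply operator by $D\mapsto D^2+\theta$, where $\theta=2\kappa/\nu^2>0$. The square comes from the quadratic price cost. Backward induction therefore becomes the iteration of a quadratic polynomial.

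We make three contributions, all for unconstrained open-loop prices and mean field responses of the sellers.

1. The equilibrium quality is an average of one-broker markets with complex costs, plus an explicit demand term (Theorem 4.1). No concavity or determinant condition is required.
2. The infinite chain has exactly one equilibrium with prices bounded across tiers. It is an average over a Julia set, and finite chains approach it doubly exponentially (Theorem 4.2).
3. In the long-horizon limit, we determine the singularities and the decay rate of the infinite chain's response to a shock. All sufficiently long chains generate damped quality cycles (Theorem 5.1). The best $d$-dimensional linear model of the infinite chain has error $e^{-\Theta(d)}$ (Theorem 5.2).

The Hilbert space treatment of linear-quadratic games is standard (Mou and Yong, 2006). We use the equidistribution theorem of Brolin (1965), a quadrature property from the theory of orthogonal polynomials on Julia sets (Barnsley et al., 1982), and the classical Hankel rank argument of model reduction (Glover, 1984). Julia sets also govern hierarchical models in physics (Bellissard et al., 1982; Derrida et al., 1983). To our knowledge, they have not previously been found in the equilibrium of a Stackelberg hierarchy.

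Section 2 formulates the model. Section 3 treats the sellers, and Section 4 solves the finite and infinite chains. Section 5 studies shocks, and Section 6 gives a numerical illustration. Auxiliary proofs are in Appendix A.

## 2 The Model and Problem Formulation

Fix a horizon $T>0$ and independent Brownian motions $W^0,\dots,W^n$. Let $\mathbb H$ be the Hilbert space of processes that are progressively measurable for the augmented filtration of $W^0$, with norm $\|x\|^2=\mathbb E\int_0^T|x_t|^2dt$. We complexify $\mathbb H$ when needed. The parameters $\alpha,\beta,a,b,c,\kappa,\nu,\rho$ are positive, and $\lambda\ge0$.

The data quality of seller $i=1,\dots,n$ follows
$$dQ^i_t=\big[\alpha(\overline Q_t-Q^i_t)+\beta\tau^i_t\big]dt+\sigma dW^i_t+\sigma_0dW^0_t,\qquad Q_0^i=q_0,$$
where $\overline Q=\frac1n\sum_iQ^i$ and $\tau^i$ is the adjustment effort. At price $p^0$, the seller earns
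$$\mathbb E\int_0^T\Big(ap^0_tQ^i_t-\frac b2(Q^i_t)^2-c(\tau^i_t)^2\Big)dt .$$

Tier $0$ is the broker, tiers $1,\dots,N$ are resellers, and tier $N+1$ is the buyer. Tier $j$ offers a price $p^j\in\mathbb H$ to the tier below and earns
$$J_j=\mathbb E\int_0^T\Big((r^j_t-a_jp^j_t)\overline Q_t-\frac{\kappa_j}{n}\sum_{i=1}^n(Q^i_t)^2-\frac12(p^j_t)^2\Big)dt. \tag{2.1}$$
Here $a_0=a$ and $a_j=\nu$ for $j\geq1$. Moreover $(r^j,\kappa_j)=(\nu p^{j+1},\kappa)$ for $j\le N$, and $(r^{N+1},\kappa_{N+1})=(\lambda,\rho)$.

Thus a reseller is a copy of the broker that trades products on both sides, and $N=0$ is the BYW market. We omit the unspecified norm bound that BYW place on prices. As in their paper, there are no sign or participation constraints.

**Definition 2.1 (Stackelberg equilibrium).** Let the sellers respond to $p^0$ with their mean field strategies (3.2). Inductively, a best response of tier $j$ maximizes $J_j$ given $r^j$, anticipating the best responses of all lower tiers. A family of prices is an equilibrium if each $p^j$ is a best response. In the *infinite chain* there is no buyer, and every tier $j\ge1$ is a reseller.

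All best responses will turn out to be unique. Put
$$k=\frac{\beta^2}{2c},\qquad \theta=\frac{2\kappa}{\nu^2},\qquad\theta_\rho=\frac{2\rho}{\nu^2},\qquad d_0=1+\frac{2\kappa+2b+b^2/a^2}{\nu^2}.$$
Let $f(z)=z^2+\theta$, and let $f_j$ be its $j$-th iterate, with $f_0(z)=z$. Set
$$P_N=f_N^2+\theta_\rho-1,\qquad \mathcal O=\mathbb C\setminus[d_0,\infty).$$
For $x\geq d_0$, the sequence $f_j(x)$ increases to infinity. In particular, all zeros of $P_N$ lie in $\mathcal O$.

## 3 Mean Field Game Problem for Followers

The mean field equilibrium of the sellers (BYW, Section 3) is determined by
$$\begin{cases}dm_t=ky_t\,dt+\sigma_0dW^0_t,& m_0=q_0,\\ dy_t=(bm_t+\alpha y_t-ap^0_t)dt+Z_t\,dW^0_t,& y_T=0.\end{cases}\tag{3.1}$$
Their decentralized strategies are
$$\tau^i_t=\frac\beta{2c}(y_t+\xi_tX^i_t),\qquad dX^i_t=(k\xi_t-\alpha)X^i_tdt+\sigma dW^i_t,\quad X_0^i=0,\tag{3.2}$$
where $\xi'=b+2\alpha\xi-k\xi^2$ and $\xi_T=0$. BYW show that these form an approximate Nash equilibrium for large $n$.

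For $r\geq0$, define $(I_ru)_t=\int_0^te^{-r(t-s)}u_sds$ on $\mathbb H$. Its adjoint is $(I_r^*u)_t=\mathbb E[\int_t^Te^{-r(s-t)}u_sds\,|\,\mathcal F^0_t]$. Let $\Gamma=kI_0I_\alpha^*$.

**Lemma 3.1.** *System (3.1) has a unique solution. It satisfies $m=h_0+aRp^0$, where $h_0$ does not depend on $p^0$ and $R=(1+b\Gamma)^{-1}\Gamma$. The operator $R^*$ is injective, and $\langle Ru,u\rangle\ge b\|Ru\|^2$ for real $u$.*

*Proof.* The system is equivalent to $m=q_0+\sigma_0W^0+\Gamma(ap^0-bm)$. Since $I_0=I_\alpha+\alpha I_\alpha I_0$, putting $v=I_\alpha^*u$ gives
$$\langle\Gamma u,u\rangle=k\langle v,v+\alpha I_0^*v\rangle=k\|v\|^2+\frac{k\alpha}2\,\mathbb E\Big(\int_0^Tv_tdt\Big)^2\ge0.$$
Hence $1+b\Gamma$ is invertible. The inequality for $R$ follows from $Ru=\Gamma(u-bRu)$. Finally, $\Gamma^*=kI_\alpha I_0^*$ is injective, because $I_\alpha$ is injective and $I_0$ has dense range. ∎

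**Lemma 3.2.** *For every $n$, up to an additive constant independent of prices,*
$$J_j=\langle r^j-a_jp^j,m\rangle-\kappa_j\|m\|^2-\tfrac12\|p^j\|^2 .$$

*Proof.* The differences $Y^i=Q^i-m$ start at zero and solve
$$dY^i=[\alpha(\overline Y-Y^i)+k\xi X^i]dt+\sigma dW^i.$$
They are centered, independent of $W^0$, and unaffected by prices. Substitute $Q^i=m+Y^i$ into (2.1). ∎

We call $m$ the quality. For $j\geq1$, write $\Phi_j(p)$ for the quality obtained when tier $j$ offers $p$ and all lower tiers respond optimally.

## 4 Optimal Control Problem for Leaders

### 4.1 Optimal control problem for the broker

**Lemma 4.1.** *The broker has a unique best response to each $p^1=p$, and*
$$\Phi_1(p)=h+\nu^{-1}Bp .$$
*Here $h\in\mathbb H$, and $B$ is self-adjoint and injective with $0\le B\le(d_0-1)^{-1}$. The best response is $p^0=-a(m+V)$, where $(m,V,y,U)$ is the unique solution of*
$$\begin{cases}dm=ky\,dt+\sigma_0dW^0,&m_0=q_0,\\ dV=-(\alpha V+kU)dt,&V_0=0,\\ dy=\big((a^2+b)m+a^2V+\alpha y\big)dt+Z\,dW^0,&y_T=0,\\ dU=\big((2\kappa-a^2)m-(a^2+b)V-\nu p\big)dt+Z'dW^0,&U_T=0.\end{cases}\tag{4.1}$$

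*Proof.* As a function of $p^0$, the payoff $J_0$ has Hessian $-\Lambda$, where
$$\Lambda=1+a^2(R+R^*)+2\kappa a^2R^*R\geq1.$$
So there is a unique maximizer, characterized by
$$p^0=-a(m+V),\qquad V=R^*(2\kappa m+ap^0-\nu p).$$
The identity $V=R^*u$ means $V=-kI_\alpha U$ with $U=-I_0^*(u-bV)$. Together with (3.1), this is (4.1).

Solving the first-order condition gives $B=a^2\nu^2R\Lambda^{-1}R^*$, which is self-adjoint, nonnegative and injective. Lemma 3.1 gives $\|u\|\geq b\|Ru\|$, and hence
$$\langle\Lambda u,u\rangle\geq(b^2+2a^2b+2\kappa a^2)\|Ru\|^2.$$
Therefore $\|B\|=a^2\nu^2\|R\Lambda^{-1/2}\|^2\le(d_0-1)^{-1}$. ∎

The operator $D=1+B^{-1}$ is self-adjoint, with spectrum in $[d_0,\infty)$. Rational expressions in $D$ are understood through the spectral theorem. For $z\in\mathcal O$, define
$$M(z)=\big(1-(z-1)B\big)^{-1}h=\frac{D-1}{D-z}\,h.\tag{4.2}$$
This is the unique solution of $m=\Phi_1(\nu(z-1)m)$. Equivalently, $M(z)$ is the first component of the unique solution of (4.1) with $p=0$ and with $\kappa$ replaced by
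$$\kappa_z=\kappa-\tfrac12\nu^2(z-1).$$
We call $M(z)$ the *one-broker market with complex cost* $\kappa_z$. Appendix A gives it explicitly through a $4\times4$ matrix exponential.

We also need the action of $D$ on smooth functions. Put $\eta=k(a^2+b)$, $\gamma=ka\nu$ and $L(s)=\eta+\alpha s-s^2$. Define
$$\chi(s)=1+\theta-\frac{a^2}{\nu^2}+\frac{L(s)L(-s)}{\gamma^2}=d_0+\frac{s^4-(\alpha^2+2\eta)s^2}{\gamma^2}.$$
Suppose that $\sigma_0=0$, and let $u\in C^4[0,T]$ be deterministic and zero near $T$. If $u(0)=q_0$ and $(L(\partial_t)u)(0)=0$, then
$$u=h+B\big(\chi(\partial_t)-1\big)u.\tag{4.3}$$
Indeed, (4.1) with $p=\nu(\chi(\partial_t)-1)u$ is solved by
$$m=u,\qquad y=u'/k,\qquad V=-L(\partial_t)u/(ka^2),\qquad U=-(V'+\alpha V)/k.$$

### 4.2 Optimal control problem for the resellers and the buyer

**Lemma 4.2.** *Let a tier face the supply $m=\tilde h+\nu^{-1}(\tilde D-1)^{-1}p$, with $\tilde D\geq d_0$ self-adjoint. Let its revenue rate be $\nu p'$ and its cost parameter be $\nu^2\vartheta/2>0$. Its unique best response $p$ is characterized by*
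$$p+\nu m=(\tilde D-1)^{-1}(p'-p-\nu\vartheta m),\tag{4.4}$$
*and it induces the quality*
$$m=\frac{\tilde D(\tilde D-1)}{\tilde D^2+\vartheta-1}\,\tilde h+\frac{1}{\nu(\tilde D^2+\vartheta-1)}\,p'.\tag{4.5}$$

*Proof.* Put $\tilde B=(\tilde D-1)^{-1}$. The payoff in Lemma 3.2 has Hessian $-(1+2\tilde B+\vartheta\tilde B^2)\le-1$, and (4.4) is its first-order condition. Eliminating $p$ gives
$$(1+2\tilde B+\vartheta\tilde B^2)m=(1+\tilde B)\tilde h+\tilde B^2p'/\nu,$$
which is (4.5). ∎

Since $f_{j+1}'=2f_jf_j'$, induction with $\vartheta=\theta$ yields
$$\Phi_{j+1}(p)=\frac{(D-1)f_j'(D)}{2^j(f_j(D)-1)}\,h+\frac1{\nu(f_j(D)-1)}\,p,\qquad j\ge0.\tag{4.6}$$
These maps are injective. Consequently, for $j\geq1$, the price $p^j$ is a reseller's best response to $p^{j+1}$ if and only if $\Phi_j(p^j)=\Phi_{j+1}(p^{j+1})$.

Call a probability measure *$j$-balanced* if it is a mixture of uniform distributions on fibers $f_j^{-1}(w)$. Points are always counted with multiplicity.

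**Lemma 4.3.** *If $\varpi$ is $j$-balanced and has compact support in $\mathcal O$, then*
$$\Phi_{j+1}\Big(\nu\int(f_j-1)M\,d\varpi\Big)=\int M\,d\varpi .$$

*Proof.* On any fiber of $f_j$, the average of $(f_j(x)-f_j(z))/(x-z)$ is $2^{-j}f_j'(x)$. Thus, for $x\geq d_0$,
$$\int\frac{x-1}{x-z}\,d\varpi(z)=\frac{(x-1)f_j'(x)}{2^j(f_j(x)-1)}+\frac1{f_j(x)-1}\int(f_j(z)-1)\frac{x-1}{x-z}\,d\varpi(z).$$
Put $x=D$, apply both sides to $h$, and use (4.2) and (4.6). ∎

Let $\mu_N$ be the uniform distribution on the $2^{N+1}$ zeros of $P_N$. These are the preimages of $\pm\sqrt{1-\theta_\rho}$ under $f_N$. Let $\mathbf 1$ denote the constant process.

**Theorem 4.1 (Superposition of one-broker markets).** *For every $N\ge0$ and $T>0$, the chain has a unique equilibrium. Its quality and prices are*
$$m^N=\int M\,d\mu_N+\frac{\lambda}{\nu^2}P_N(D)^{-1}\mathbf 1,\tag{4.7}$$
$$p^{j+1,N}=\nu\int(f_j-1)M\,d\mu_N+\frac\lambda\nu\,\frac{f_j(D)-1}{P_N(D)}\mathbf 1,\qquad 0\le j\le N,\tag{4.8}$$
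*with $p^{0,N}$ given by Lemma 4.1.*

*Proof.* Existence and uniqueness follow from Lemmas 4.1 and 4.2. For the buyer, apply (4.5) with $\tilde D=f_N(D)$, $\vartheta=\theta_\rho$ and $p'=\lambda/\nu$. By (4.6),
$$m^N=\frac{(D-1)P_N'(D)}{2^{N+1}P_N(D)}\,h+\frac\lambda{\nu^2}P_N(D)^{-1}\mathbf 1 .$$
Expanding $P_N'/P_N$ in partial fractions gives (4.7).

The measure $\mu_N$ is $j$-balanced for $j\le N$. By Lemma 4.3 and (4.6), the process (4.8) solves $\Phi_{j+1}(p)=m^N$. It is the equilibrium price because $\Phi_{j+1}$ is injective. ∎

### 4.3 The infinite chain

Let $\mathcal K$ be the set of points with bounded $f$-orbit, and let $\mathcal J=\partial\mathcal K$ be the Julia set. Put $G=\lim_j2^{-j}\log^+|f_j|$. The following facts are classical for $\theta>0$ (Brolin, 1965; Carleson and Gamelin, 1993).

- **(F1)** The sets $\mathcal K$ and $\mathcal J$ are compact and completely invariant, and $\mathbb C\setminus\mathcal K$ is connected. The function $G$ is continuous, vanishes on $\mathcal K$, is positive and harmonic elsewhere, and satisfies $G\circ f=2G$.
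- **(F2)** For each $w\in\mathbb C$, the uniform distributions on $f_j^{-1}(w)$ converge weakly to the harmonic measure $\mu$ of $\mathcal J$ seen from infinity. This measure has support $\mathcal J$, is $j$-balanced for all $j$, and satisfies $G(w)=\int\log|w-z|\,d\mu(z)$.
- **(F3)** The set $\mathcal J$ is a Jordan curve if $\theta\le1/4$ and a Cantor set if $\theta>1/4$. It does not contain $0$. It contains the fixed point $w_*=(1+\sqrt{1-4\theta})/2$, whose iterated preimages are dense in $\mathcal J$.

Note that $\mathcal K\subset\mathcal O$. Put $\varepsilon_j=\exp(-2^jG(d_0))$. Summing the identity $\log f_{j+1}=2\log f_j+\log(1+\theta/f_j^2)$ shows that, for each $x\geq d_0$,
$$f_j(x)-1\asymp e^{2^jG(x)},\qquad P_N(x)\asymp e^{2^{N+1}G(x)}.\tag{4.9}$$

**Theorem 4.2 (Equilibrium of the infinite chain).** *Define*
$$m^\infty=\int_{\mathcal J}M\,d\mu,\qquad p^{j+1,\infty}=\nu\int_{\mathcal J}(f_j-1)M\,d\mu\quad(j\geq0),$$
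*and let $p^{0,\infty}$ be the broker's best response to $p^{1,\infty}$. The following hold, with $C$ independent of $N,j,T,q_0,\sigma_0,\lambda$.*

*(i) These prices form an equilibrium of the infinite chain, with quality $m^\infty$, and $\sup_j\|p^{j,\infty}\|<\infty$. Every other equilibrium has $\liminf_j\varepsilon_j\|p^{j+1}\|>0$.*

*(ii) High tiers offer almost the myopic price: $\|p^{j+1,\infty}+\nu m^\infty\|\le C\|h\|\varepsilon_j$.*

*(iii) With $E_T=\|h\|+\lambda\sqrt T$,*
$$\|m^N-m^\infty\|\le CE_T\,\varepsilon_{N+1},\qquad\max_{0\le j\le N+1}\|p^{j,N}-p^{j,\infty}\|\le CE_T\,\varepsilon_N .$$

*(iv) There is $d_T\geq d_0$, with $d_T\to d_0$ as $T\to\infty$, such that*
$$\lim_{N\to\infty}2^{-N-1}\log\|\partial_\lambda m^N\|=-G(d_T).$$

By (iv), the constant $G(d_0)$ in the quality estimate of (iii) cannot be improved uniformly in $T$.

*Proof.* (i) Lemma 4.3 gives $\Phi_{j+1}(p^{j+1,\infty})=m^\infty$ for all $j$, so the prices form an equilibrium. They are bounded by $C\|h\|$ for $j\ge 0$, because $\|M(z)\|\le C\|h\|$ on $\mathcal J$ and $f_j(\mathcal J)=\mathcal J$.

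By injectivity, any other equilibrium has quality $m\neq m^\infty$. Then (4.6) gives
$$\|p^{j+1}-p^{j+1,\infty}\|\geq\nu(f_j(d_0)-1)\|m-m^\infty\|,$$
and (4.9) applies.

(ii) Use (4.4) with $\tilde D=f_j(D)$, together with the bound on prices.

(iii) By (4.4), the price $p^{N+1,\infty}$ is also the best response of a tier with $\vartheta=\theta_\rho$ that is offered
$$p'=p^{N+2,\infty}+\nu(\theta_\rho-\theta)m^\infty.$$
The buyer is such a tier with $p'=\lambda/\nu$. Subtracting the two instances of (4.5), we obtain the exact identity
$$m^N-m^\infty=P_N(D)^{-1}v_N,\qquad v_N=\frac{\lambda}{\nu^2}\mathbf 1-\frac{p^{N+2,\infty}}\nu-(\theta_\rho-\theta)m^\infty .$$
Since $\|v_N\|\le CE_T$, the first estimate follows.

For $0\le j\le N$, formula (4.6) gives
$$p^{j+1,N}-p^{j+1,\infty}=\nu(f_j(D)-1)P_N(D)^{-1}v_N.$$
On $[d_0,\infty)$ we have $0\le(f_j-1)/P_N\le1/f_N(d_0)$. Finally, the broker's best response is Lipschitz in $p^1$ with constant $a\nu\|R\|\le a\nu/b$. This proves the second estimate.

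(iv) Let $\varsigma$ be the spectral measure of $\mathbf 1$ for $D$, and let $d_T$ be the minimum of its support. By (4.7), for each $\epsilon>0$,
$$\frac{\varsigma([d_T,d_T+\epsilon])}{P_N(d_T+\epsilon)^2}\le\nu^4\|\partial_\lambda m^N\|^2\le\frac T{P_N(d_T)^2}.$$
The limit follows from (4.9) and the continuity of $G$.

For large $T$, take $u\in C_c^\infty(0,T)$ equal to $1$ on $[1,T-1]$, with $C^4$ norm bounded independently of $T$. The operator $D$ does not depend on $q_0$ or $\sigma_0$. Hence (4.3), with $q_0=\sigma_0=0$, gives $Du=\chi(\partial_t)u$. Thus $\|(D-d_0)u\|\le C$ and $\|u-\mathbf 1\|\le C$. Projecting onto the spectral subspace of $[d_T,\infty)$, which contains $\mathbf 1$, yields $(d_T-d_0)(\sqrt T-C)\le C$. ∎

## 5 Long-Run Response to Quality Shocks

### 5.1 The impulse response

For $z\in\mathcal O$, define with principal square roots
$$\Pi_z=\gamma\sqrt{d_0-z},\qquad S_z=\sqrt{\alpha^2+2\eta+2\Pi_z}.$$
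Then
$$\gamma^2(\chi(s)-z)=(s^2+S_zs+\Pi_z)(s^2-S_zs+\Pi_z).\tag{5.1}$$
Both roots of the first factor have negative real part. This is clear for real $z$. It extends to all of $\mathcal O$ by continuity, since $\chi(i\mathbb R)\subset[d_0,\infty)$.

Let $g_z$ solve
$$g_z''+S_zg_z'+\Pi_zg_z=0,\qquad g_z(0)=1,\qquad g_z'(0)=\tfrac12(\alpha-S_z).$$
If $s_1,s_2$ are the two roots, then
$$g_z(t)=e^{s_1t}+(g_z'(0)-s_1)\int_0^te^{s_1(t-u)+s_2u}du.\tag{5.2}$$

**Lemma 5.1.** *As $T\to\infty$, the process $M(z)$ converges to*
$$q_0g_z(t)+\sigma_0\int_0^tg_z(t-s)\,dW^0_s$$
*in $L^2([0,t_0]\times\Omega)$, for each $t_0$. If $q_0=1$ and $\sigma_0=0$, then also $\|M(z)-g_z\|_{L^2(0,T)}\to0$. Both limits are uniform on compact subsets of $\mathcal O$.*

The proof is in Appendix A. By Theorems 4.1 and 4.2, the long-horizon responses of the finite and infinite chains to a unit common shock are
$$g^{(N)}=\int g_z\,d\mu_N(z),\qquad g=\int_{\mathcal J}g_z\,d\mu(z).$$
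They are real, because $\mu_N$ and $\mu$ are invariant under conjugation.

### 5.2 Resonances and quality cycles

Define the compact sets
$$\widehat\Sigma=\{\operatorname{Re}s<0:\chi(s)\in\mathcal K\},\qquad\Sigma=\{\operatorname{Re}s<0:\chi(s)\in\mathcal J\}.$$
Since $\chi$ is an open map, $\Sigma=\partial\widehat\Sigma$, and $\Sigma$ has no isolated points. Put
$$\delta=-\max_{s\in\Sigma}\operatorname{Re}s>0.$$

**Theorem 5.1 (Resonances and cycles).** *For all admissible parameters, and in particular for every $\kappa>0$, the following hold.*

*(i) The Laplace transform of $g$ has a holomorphic extension $\hat g$ to $\mathbb C\setminus\widehat\Sigma$. If a domain $\mathcal U$ meets $\Sigma$, no holomorphic function on $\mathcal U$ agrees with $\hat g$ on a nonempty open subset of $\mathcal U\setminus\widehat\Sigma$.*

*(ii) We have $\limsup_{t\to\infty}t^{-1}\log|g(t)|=-\delta$, and $g$ takes both signs on every half-line $[t_0,\infty)$.*

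*(iii) For all sufficiently large $N$, the function $g^{(N)}$ also takes both signs on every half-line.*

The proof uses two properties of the Julia set, which are established in Appendix A. Let $\mathcal C(w)=\int(w-z)^{-1}d\mu(z)$ for $w\notin\mathcal K$.

**Lemma 5.2.** *(a) If a domain $\mathcal V$ meets $\mathcal J$, then $\mathcal C$ has no holomorphic extension from $\mathcal V\setminus\mathcal K$ to $\mathcal V$.*

*(b) If $x\in\mathcal K\cap\mathbb R$, then $G(x+\epsilon)=o(|\epsilon|)$ as real $\epsilon\to0$.*

*Proof of Theorem 5.1.* (i) By (5.1), the Laplace transform of $g_z$ is
$$\hat g_z(s)=\frac{s+(S_z+\alpha)/2}{s^2+S_zs+\Pi_z}=\frac{F(s,z)}{\chi(s)-z},$$
where
$$F(s,z)=\gamma^{-2}\Big(s+\frac{S_z+\alpha}2\Big)(s^2-S_zs+\Pi_z).$$
Hence $\hat g=\int\hat g_z\,d\mu$ is the required extension. The difference quotient of $F$ in its second variable is holomorphic. So, near any $s_0\in\Sigma$ and outside $\widehat\Sigma$,
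$$\hat g(s)=F(s,\chi(s))\,\mathcal C(\chi(s))+\text{a function holomorphic at }s_0.\tag{5.3}$$

Suppose that $\operatorname{Re}s<0$ and $z=\chi(s)\in\mathcal O$. Then $s^2-S_zs+\Pi_z=-2S_zs\neq0$. If $F(s,z)=0$, then $S_z=-2s-\alpha$ and $\Pi_z=s^2+\alpha s$. The definition of $S_z$ then forces $s^2+\alpha s=\eta$. Thus $F(s,\chi(s))$ vanishes at no more than one such $s$, and that $s$ is real.

Now suppose that a holomorphic function on $\mathcal U$ agrees with $\hat g$ on a component $\mathcal W$ of $\mathcal U\setminus\widehat\Sigma$. The set $\mathcal U\cap\partial\mathcal W\subset\Sigma$ is infinite. Otherwise its complement in $\mathcal U$ would be connected and equal to $\mathcal W$, and $\Sigma$ would have an isolated point.

Choose $s_0$ in this set with $\chi'(s_0)\neq0$ and $F(s_0,\chi(s_0))\ne0$. By (F3), the point $\chi(s_0)$ has arbitrarily small connected neighborhoods $\mathcal V$ with $\mathcal V\setminus\mathcal K$ connected. The local inverse of $\chi$ maps $\mathcal V\setminus\mathcal K$ into $\mathcal W$. Then (5.3) extends $\mathcal C$ to $\mathcal V$, contradicting Lemma 5.2(a).

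(ii) Formula (5.2) gives $|g(t)|\le C(1+t)e^{-\delta t}$. By (i), the Laplace integral converges on no half-plane larger than $\{\operatorname{Re}s>-\delta\}$. This proves the first claim, and shows that $-\delta$ is the abscissa of convergence.

We next show that $-\delta\notin\widehat\Sigma$. Since $\chi$ is even and $\chi(i\mathbb R)$ avoids $\mathcal K$, the function $G\circ\chi$ is positive and harmonic in the disc $|s|<\delta$. Harnack's inequality gives
$$G(\chi(-\delta+\epsilon))\geq\frac{G(d_0)}{2\delta}\,\epsilon,\qquad0<\epsilon<\delta.$$
If $\chi(-\delta)\in\mathcal K$, this contradicts Lemma 5.2(b). Hence $\hat g$ is holomorphic at $-\delta$.

Landau's theorem states that if a function eventually has constant sign, and its Laplace transform has a finite abscissa of convergence, then the transform is singular at that real point (Widder, 1941, Chapter II, §5). Therefore $g$ does not eventually have constant sign.

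(iii) Put $\Sigma_N=\{\operatorname{Re}s<0:P_N(\chi(s))=0\}$. The transform of $g^{(N)}$ is rational, with poles in $\Sigma_N$. Every nonreal point of $\Sigma_N$ is a pole, because $F(s,\chi(s))\neq0$ there.

At the zeros of $P_N$ we have $G=2^{-N}G(\sqrt{1-\theta_\rho})$. These zeros are therefore bounded and accumulate only on $\mathcal K$. By (F2), every point of $\mathcal J$ is a limit of such zeros as $N\to\infty$. Hence the sets $\Sigma_N$ accumulate only on $\widehat\Sigma$ and approach every point of $\Sigma$.

Since $-\delta\notin\widehat\Sigma$, there is $\epsilon>0$ such that, for large $N$, all real points of $\Sigma_N$ lie to the left of $-\delta-\epsilon$, while some nonreal point lies to the right. The rightmost poles are thus nonreal, and Landau's theorem applies again. ∎

Depth alone can create these cycles. Suppose that $2\rho\le\nu^2$ and $a^2\geq2\kappa+2\nu^2$. The zeros $z$ of $P_0$ then lie in $[-1,1]$, and $0<\Pi_z\le\eta$. The roots $s_1,s_2$ are real, with $|s_1-s_2|\geq\alpha$. Their weights in $g_z$ are $\frac12(1\pm\alpha/|s_1-s_2|)\geq0$. So the one-broker response $g^{(0)}$ is positive and decreasing, whereas every sufficiently long chain overshoots infinitely often.

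The condition $\kappa>0$ is essential for the fractal behavior. At $\theta=0$, the measure $\mu$ is uniform on the unit circle, and the average $\int g_z\,d\mu$ collapses to $g_0$.

### 5.3 The dimension of the infinite chain

For $d\geq1$, define
$$e_d=\inf\big\{\|g-\mathsf c^\top e^{t\mathsf A}\mathsf b\|_{L^2(0,\infty)}:\ \mathsf A\in\mathbb R^{d\times d},\ \mathsf b,\mathsf c\in\mathbb R^d\big\}.$$
By Itô's isometry, $|\sigma_0|e_d$ is the least long-run root mean square error with which an output $\mathsf c^\top X$ of
$$dX=\mathsf AX\,dt+\sigma_0\mathsf b\,dW^0,\qquad X_0=0,$$
can track the fluctuation $\sigma_0\int_0^tg(t-s)dW^0_s$.

**Theorem 5.2 (Optimal order of finite-dimensional approximation).** *There is a constant $C$, depending on the model parameters, such that*
$$e^{-Cd}\le e_d\le Ce^{-G(d_0)d/4},\qquad d\geq4.$$
*In particular, $g$ has no finite-dimensional time-invariant linear realization. The least dimension achieving error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, and finite chains attain this order.*

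The lower bound needs the following lemma, proved in Appendix A.

**Lemma 5.3.** *Let $q=2^l$ with $l\geq1$. There are polynomials $\ell_1,\dots,\ell_q$ with $\int\ell_i\ell_j\,d\mu=q^{-1}\mathbf 1_{\{i=j\}}$. On any fixed compact set they satisfy $|\ell_i|\le C^q$, with $C$ independent of $l$ and $i$.*

*Proof of Theorem 5.2.* **Upper bound.** Apply Theorem 4.2(iii) with $q_0=1$ and $\sigma_0=\lambda=0$. By Lemma 5.1, the norm of $h=M(1)$ stays bounded as $T\to\infty$, and in the limit
$$\|g^{(N)}-g\|_{L^2(0,\infty)}\le C\varepsilon_{N+1}.$$
The real function $g^{(N)}$ averages $2^{N+1}$ solutions of second-order equations, so it has a real realization of dimension $2^{N+2}$. Choose $N$ with $2^{N+2}\le d<2^{N+3}$.

**Lower bound.** Choose $q=2^l$ with $d<q\le2d$. Fix $r$ with $\widehat\Sigma\subset\{|s|<r\}$. For entire $u$, put
$$\mathcal L(u)=\frac1{2\pi i}\oint_{|s|=r}u(s)\hat g(s)\,ds .$$
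Then $\mathcal L(e^{ts})=g(t)$. For every polynomial $\varphi$, the function $(\varphi(\chi(s))-\varphi(z))\hat g_z(s)$ is a polynomial in $s$, by (5.1). Since $g_z(0)=1$, it follows that
$$\mathcal L(\varphi\circ\chi)=\int\varphi\,d\mu.\tag{5.4}$$

We now approximate $\ell_i\circ\chi$ by transforms of step functions. Choose $\Delta>0$ with $e^{\Delta r}=5/4$, and put $\omega=e^{\Delta s}-1$. Then $|\omega|\le1/4$ when $|s|\le r$.

With $s=\Delta^{-1}\log(1+\omega)$, the function $\ell_i(\chi(s))\,s/\omega$ is holomorphic in $|\omega|<1$. It is bounded by $C^q$ on $|\omega|\le1/2$, so its $j$-th Taylor coefficient is at most $C^q2^j$ in modulus. Let $A_i$ be its Taylor polynomial of degree $n_0q$, where the integer $n_0$ will be fixed below.

Since $\omega/s=\int_0^\Delta e^{st}dt$, there is a compactly supported step function $\varphi_i$ with
$$\tilde\varphi_i(s):=\int_0^\infty\varphi_i(t)e^{st}dt=A_i(\omega)\,\omega/s .$$
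With $C$ independent of $n_0$, the coefficient bounds give
$$\max_{|s|=r}|\tilde\varphi_i-\ell_i\circ\chi|\le C^q2^{-n_0q},\qquad\|\varphi_i\|_{L^1}+\|\varphi_i\|_{L^2}\le C^q4^{n_0q}.$$

For a kernel $\phi$, define the $q\times q$ matrix
$$\mathsf H(\phi)_{ij}=\iint\varphi_i(t)\varphi_j(t')\phi(t+t')\,dt\,dt' .$$
By (5.4) and Lemma 5.3,
$$\mathsf H(g)_{ij}=\mathcal L(\tilde\varphi_i\tilde\varphi_j)=q^{-1}\mathbf 1_{\{i=j\}}+O(C^q2^{-n_0q}).$$
Fix $n_0$ large enough, independently of $q$, that all singular values of $\mathsf H(g)$ are at least $1/(2q)$.

If $\phi(t)=\mathsf c^\top e^{t\mathsf A}\mathsf b$, then $\mathsf H(\phi)$ has rank at most $d<q$. Therefore
$$\frac1{2q}\le\|\mathsf H(g-\phi)\|\le q\,C^{2q}16^{n_0q}\,\|g-\phi\|_{L^2(0,\infty)}.$$
Since $q\le2d$, the lower bound follows. ∎

## 6 Numerical Analysis

We evaluate the formulas at the BYW parameters $a=0.5$, $b=0.4$, $\kappa=0.3$, $\rho=0.25$ and $\nu=0.7$. They give
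$$\theta=60/49,\qquad d_0\approx5.163,\qquad G(d_0)\approx1.664.$$
Since $\theta>1/4$, the resonance set $\Sigma$ is a Cantor set.

By (4.7), the root mean square effect of the buyer's utility slope on quality satisfies
$$T^{-1/2}\|\partial_\lambda m^N\|\le\nu^{-2}/P_N(d_0)$$
for every horizon. Table 1 lists this bound.

**Table 1.** The buyer's influence on data quality.

| Resellers $N$ | $P_N(d_0)$, approximately | Upper bound |
|---|---|---|
| 0 | $26.68$ | $7.7\times10^{-2}$ |
| 1 | $777.5$ | $2.7\times10^{-3}$ |
| 2 | $6.064\times10^{5}$ | $3.4\times10^{-6}$ |
| 3 | $3.677\times10^{11}$ | $5.6\times10^{-12}$ |

With two or three resellers, the buyer's demand has practically no effect on the quality that the sellers supply.

## A Proofs of Auxiliary Results

*Proof of Lemma 5.1.* Let $A_z$ be the drift matrix of (4.1) with $p=0$ and cost $\kappa_z$, in the order $(m,V,y,U)$. When $q_0=\sigma_0=0$, this system has only the zero solution, for every horizon. Hence the lower right $2\times2$ block of $e^{TA_z}$ is invertible for all $T\ge0$.

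There is thus a unique vector $x_T=(1,0,*,*)^\top$, continuous in $T$, for which the last two entries of $e^{TA_z}x_T$ vanish. The process
$$q_0e^{tA_z}x_T+\sigma_0\int_0^te^{(t-s)A_z}x_{T-s}\,dW^0_s$$
solves the system. Writing $g_{z,T}(t)$ for the first entry of $e^{tA_z}x_T$, we obtain
$$M(z)_t=q_0g_{z,T}(t)+\sigma_0\int_0^tg_{z,T-s}(t-s)\,dW^0_s .$$
By Itô's isometry, it suffices to show that $\|g_{z,T}-g_z\|_{L^2(0,T)}\to0$, locally uniformly in $z$.

Take $q_0=1$ and $\sigma_0=0$. Let $\psi$ be smooth, zero near $0$, and equal to $1$ on $[1,\infty)$. For $T>2$, put $u(t)=\psi(T-t)g_z(t)$. Then $u(0)=1$, and
$$(L(\partial_t)u)(0)=\eta+\Pi_z+(\alpha+S_z)g_z'(0)=0.$$
By (4.3) and (4.2),
$$u-g_{z,T}=(D-z)^{-1}(\chi(\partial_t)-z)u.$$
By (5.1), the function $(\chi(\partial_t)-z)u$ is supported in $[T-1,T]$, as is $u-g_z$. By (5.2), both are exponentially small in $T$, locally uniformly in $z$. The bound $\|(D-z)^{-1}\|\le1/\operatorname{dist}(z,[d_0,\infty))$ completes the proof. ∎

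*Proof of Lemma 5.2.* (a) Differentiating $G\circ f=2G$ and using (F2) gives
$$\mathcal C(w)=w\,\mathcal C(f(w)),\qquad w\notin\mathcal K.\tag{A.1}$$
Suppose that $\psi$ extends $\mathcal C$ to $\mathcal V$. It is not identically zero, since $\mathbb C\setminus\mathcal K$ is connected and $\mathcal C(w)\sim1/w$ at infinity.

By (F3), there are $w_1\in\mathcal V$ and $l$ with $f_l(w_1)=w_*$ and $\psi(w_1)\neq0$. As $0\notin\mathcal J$, we have $f_l'(w_1)\neq0$. The formula
$$\psi_*(f_l(w))=2^l\psi(w)/f_l'(w)$$
therefore extends $\mathcal C$ holomorphically to a neighborhood of $w_*$, with $\psi_*(w_*)\neq0$. Letting $w\to w_*$ in (A.1) gives $w_*=1$. This is impossible, because $f(1)=1+\theta$.

(b) If $\theta>1/4$, then $f(x)\geq x+\theta-1/4$ on $\mathbb R$, so $\mathcal K$ has no real points.

Otherwise $\mathcal K\cap\mathbb R=[-w_*,w_*]$ and $1\le2w_*<2$. Fix $\zeta\in(2w_*,2)$. For small $\epsilon>0$ we have $f(w_*+\epsilon)\le w_*+\zeta\epsilon$. On $\mathbb R$, the function $G$ is even and nondecreasing in $|x|$. Hence
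$$2G(w_*+\epsilon)\le G(w_*+\zeta\epsilon).$$
Iterating gives $G(w_*+\epsilon)=O(\epsilon^{\log2/\log\zeta})=o(\epsilon)$. The claim follows, since $G(x+\epsilon)\le G(w_*+|\epsilon|)$. ∎

*Proof of Lemma 5.3.* The zeros of all $f_j$, $j\geq1$, satisfy $G\le G(0)/2$, so they are bounded. They also stay away from $0$. For $\theta>1/4$, this follows from $G(0)>0$. For $\theta\le1/4$, put $w_-=1-w_*$. Since $w_-^2\le\theta=w_--w_-^2$, the map $f$ sends the disc $|z|<w_-$ into itself and omits $0$ there. So this disc contains no zero of any $f_j$.

Let $z_1,\dots,z_q$ be the zeros of $f_l$. For $j<l$, the point $f_j(z_i)$ is a zero of $f_{l-j}$. Hence
$$|f_l'(z_i)|=2^l\prod_{j<l}|f_j(z_i)|\geq C^{-l}.$$
The zeros are thus simple. The Lagrange polynomials
$$\ell_i(z)=f_l'(z_i)^{-1}\prod_{j\ne i}(z-z_j)$$
are bounded by $C^q$ on a fixed compact set.

Let $\varphi$ be a polynomial of degree less than $2q$. Its average over $f_l^{-1}(w)$ is a polynomial in $w$ of size $O(|w|^{2-1/q})$, and hence is affine. The measure $\mu$ is $l$-balanced, and $\int w\,d\mu=0$ by symmetry. Therefore
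$$\int\varphi\,d\mu=q^{-1}\sum_i\varphi(z_i).$$
Taking $\varphi=\ell_i\ell_j$ finishes the proof. ∎

## References

Badev, A., Pavlov, M. and Zlatanov, B. (2026). Equilibrium in the canonical Stackelberg triopoly via response functions and fixed-point theory. arXiv:2604.26487.

Barnsley, M. F., Geronimo, J. S. and Harrington, A. N. (1982). Orthogonal polynomials associated with invariant measures on Julia sets. *Bull. Amer. Math. Soc.* 7, 381–384.

Bellissard, J., Bessis, D. and Moussa, P. (1982). Chaotic states of almost periodic Schrödinger operators. *Phys. Rev. Lett.* 49, 701–704.

Bo, L., Yang, D. and Wang, S. (2025). Dynamic data pricing: a mean field Stackelberg game approach. arXiv:2512.21585.

Brolin, H. (1965). Invariant sets under iteration of rational functions. *Ark. Mat.* 6, 103–144.

Carleson, L. and Gamelin, T. W. (1993). *Complex Dynamics*. Springer.

Derrida, B., De Seze, L. and Itzykson, C. (1983). Fractal structure of zeros in hierarchical models. *J. Stat. Phys.* 33, 559–569.

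Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1115–1193.

Hinnosaar, T. (2019). Price setting on a network. arXiv:1904.06757.

Jiang, T., Lin, Y.-S. and Nguyen, T. (2020). Market equilibrium in multi-tier supply chain networks. arXiv:2009.13021.

Kang, K. and Shi, J. (2022). A three-level stochastic linear-quadratic Stackelberg differential game with asymmetric information. arXiv:2210.11808.

Li, N., Xiong, J. and Yu, Z. (2021). Linear-quadratic generalized Stackelberg games with jump-diffusion processes and related forward-backward stochastic differential equations. *Sci. China Math.* 64, 2091–2116.

Lü, Q., Ma, B. and Wang, H. (2026). Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach. arXiv:2604.22317.

Ma, Y., et al. (2026). Incentivizing data trading via profit reallocation. arXiv:2606.31202.

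Mou, L. and Yong, J. (2006). Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method. *J. Ind. Manag. Optim.* 2, 95–117.

Pan, L. and Yong, J. (1991). A differential game with multi-level of hierarchy. *J. Math. Anal. Appl.* 161, 522–544.

Spengler, J. J. (1950). Vertical integration and antitrust policy. *J. Polit. Econ.* 58, 347–352.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Yong, J. (2002). A leader-follower stochastic linear quadratic differential game. *SIAM J. Control Optim.* 41, 1015–1041.
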